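# GLOBAL MINIMIZATION BY RELAXATION ALONG FIXED DIRECTIONS FOR COSTS WITH SMALL CRITICAL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimization along prescribed directions may jam, and deterministic remedies such as averaging aim only at stationary points. This paper gives one sequence of directions, depending only on the dimension $n\ge 2$, that leads to global minimizers without any control of the step length. The cost is continuous with a bounded initial level set, the feasible set is the closure of its interior, and each search is global along its line up to a vanishing tolerance. Then either the costs converge to the global minimum, or the cluster points that admit no cone of descent form a set of packing dimension at least $n-1$. No choice of directions can raise the threshold $n-1$. For real analytic and semialgebraic problems the first alternative always holds, provided that the searches are exact and only strict improvements are accepted.

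## I. INTRODUCTION

Many algorithms ([1], [7]-[9], [11], [12], [14]) replace a problem $P$ in $E^n$ by a succession of problems in one variable. Let $P$ consist in minimizing a cost $v(.)$ over a subset $T$ of $E^n$, $n\ge2$. Let $v_*$ be the optimal value and $D(P)$ the set of global minimizers. Given a starting point $z_1$ in $T$, we assume the following.

**Hypothesis 1:**

(i) $T$ is the closure of its interior.

(ii) $v(.)$ is continuous on $T$.

(iii) The level set $\{z\in T\mid v(z)\le v(z_1)\}$ has a finite diameter $R$.

The relaxation algorithm below has no memory and places no restriction on the length of its steps.

**Algorithm 1:** The data are $z_1$, unit vectors $\{d_i\}$, and tolerances $\varepsilon_i\ge0$ that converge to 0.

Step 0: Start with $i=1$.

Step 1: Let $L_i$ be the line through $z_i$ with direction $d_i$.

Step 2: Choose $z_{i+1}$ in $L_i\cap T$ so that $v(z_{i+1})\le v(z_i)$ and $v(z_{i+1})\le v(y)+\varepsilon_i$ for all $y$ in $L_i\cap T$.

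Step 3: Increase $i$ by one and return to Step 1.

Powell [11] showed that exact searches along the coordinate directions may approach a closed loop on which the gradient does not vanish. Such jamming can be excluded by assuming a unique minimizer on every line [1], by choosing the directions adaptively [8], by shortening the steps through averaging, as Meyer [9] proposed, or by requiring sufficient decrease [7]. For locally Lipschitz costs, Riis et al. [12] combine deterministic dense directions with an implicit rule that forces the steps to zero, and obtain Clarke stationary cluster points. All these results concern stationarity.

With independent random directions, the classical argument for random search ([5], [13]) gives almost sure convergence to $v_*$; see [14] for rates in the convex case. That argument needs $d_i$ to be independent of $z_i$, and its exceptional event depends on the problem. When the directions are fixed first, the cost may be such that the iterate steps aside just before each direction that would lead to a better region. We show that this requires a large critical set if the directions satisfy the next hypothesis, in which $S$ is the unit sphere of $E^n$.

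**Hypothesis 2:** For every $p$, the strings $(d_i,d_{i+1},\dots,d_{i+p-1})$, $i=1,2,\dots$, are dense in $S^p$.

One such sequence is obtained by listing all finite strings of non-zero integer vectors and normalizing. Almost every sequence of independent uniform directions is another.

Two definitions are needed. Let $B(w,r)$ denote an open ball. For $0<r<\|w\|$, the *cone* $C(w,r)$ is the union of the balls $B(\lambda w,\lambda r)$, $0<\lambda\le1$, and $z+C(w,r)$ is a cone with vertex $z$. A point $z$ in $T$ is *critical* if the set $\{y\in T\mid v(y)<v(z)\}$ contains no cone with vertex $z$. When $T=E^n$, critical points are stationary if $v(.)$ is differentiable, and Clarke stationary if $v(.)$ is locally Lipschitz.

A set is *$\alpha$-small* if it is a countable union of sets, each of which can be covered by $O(h^{-\alpha})$ balls of radius $h$ as $h\to0$. The infimum of such $\alpha\ge 0$ is the packing dimension [4], called dimension below.

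Our main result, Theorem 1, states that under Hypotheses 1 and 2 either $\{v(z_i)\}$ converges to $v_*$, or the critical cluster points have dimension at least $n-1$. It requires neither differentiability nor convexity. Theorem 2 removes the second alternative for analytic and semialgebraic problems when the searches are exact and ties are rejected. Theorem 3 treats cyclic use of finitely many generic directions for Lipschitz costs with small critical sets. Theorem 4 shows that the threshold $n-1$ is sharp for Algorithm 1.

## II. CHAINS OF TOUCHING LINES

A jammed sequence gives rise to polygonal paths whose lines touch a level set without entering it. For a convex body, Ewald, Larman and Rogers [3] proved that the directions of boundary segments have measure zero. Without convexity, lines that touch twice may exist in every direction. We prove instead that long chains of such lines exist only for a null set of strings of directions.

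In this section $N$ is a large integer, $h=1/N$, and constants in $O(.)$ do not depend on $N$. A *grid point* has coordinates that are multiples of $h$, and $[\,.\,]$ denotes rounding down to a grid point. The last coordinate in $E^n$ is the *height*. A non-horizontal line is the graph of a map $\ell(t)=u+tq$, with intercept $u$ and slope $q$ in $E^{n-1}$. It is a *grid line* if $u$ and $q$ are grid points. Given a set $X$ of grid points in $E^n$, a height $t$ is a *contact* of $\ell$ if $([\ell(t)],t)$ is in $X$.

The first lemma is the slicing argument that Katz and Tao [6] devised for the Kakeya problem, with parallel lines allowed as in Oberlin [10]. We prove it in the form that we need.

**Lemma 1:** There is a scalar $\delta$ in $(0,1/10]$, depending only on $n$, with the following property. Let $X$ be a set of $O(N^{n-1})$ grid points and $\Lambda$ a set of grid lines, all points, intercepts and slopes being $O(1)$. If every line in $\Lambda$ has at least $N^{1-\delta}$ contacts, and at most $N^{n-5/2}$ lines in $\Lambda$ have any given slope, then $|\Lambda|=O(N^{2n-4-\delta})$.

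**Proof:** Write $f\preceq g$ if $f=O(N^{\gamma\delta}g)$ for some $\gamma$ that depends only on $n$, and say *few* for a number that is $\preceq1$. Put
$$A=N^{n-2},\qquad \mu=AN^{-1/2},\qquad \rho=N^{-2\delta}.$$
Let $X_t$ be the slice of $X$ at height $t$, and call $t$ *light* if $|X_t|\le2|X|N^{\delta-1}$. Light slices have $\preceq A$ points. At most $N^{1-\delta}/2$ heights are not light, so every line in $\Lambda$ has at least $N^{1-\delta}/2$ light contacts.

We first select six heights. Given heights $a$ and $b$, let
$$\sigma(s,t)=\frac{(t-a)(s-b)}{s-a}.$$
Call a sextuple $(a,b,s_1,t_1,s_2,t_2)$ of heights of points of $X$ *admissible* if

(a) $|a-b|\ge\rho$, and $s_1,t_1,s_2,t_2$ are at distance at least $\rho$ from both $a$ and $b$;

(b) $|\sigma(s_1,t_1)-\sigma(s_2,t_2)|\le h$;

(c) $|s_1-s_2|\ge N^{-9\delta}$.

Under (a) we have $|\sigma|=O(1/\rho)$ and $1/|\sigma|=O(1/\rho^2)$, and $|\partial\sigma/\partial t|$ is at least a constant times $\rho$. Under (a) and (b), the first five entries therefore leave $O(N^{2\delta})$ choices for $t_2$. In particular there are $O(N^{5+2\delta})$ admissible sextuples.

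Fix a line in $\Lambda$ and use only its light contacts. We omit positive constant factors in the following lower bounds. There are at least $N^{2-2\delta}$ pairs $(a,b)$ allowed by (a), and for each of them at least $N^{2-2\delta}$ pairs $(s,t)$. The values $\sigma(s,t)$ fall into $O(N^{1+2\delta})$ intervals of length $h$. By the Cauchy-Schwarz inequality, at least $N^{3-6\delta}$ quadruples $(s_1,t_1,s_2,t_2)$ satisfy (a) and (b). Only $O(N^{3-7\delta})$ of them violate (c). The line thus has at least $N^{5-8\delta}$ admissible sextuples of light contacts. Consequently one admissible sextuple consists of light contacts of every line in a subset $G$ of $\Lambda$ with $|\Lambda|\preceq|G|$. Fix it, and put $\sigma_1=\sigma(s_1,t_1)$.

Let $V$ be the set of pairs $(\ell,\ell')$ in $G^2$ with $[\ell(a)]=[\ell'(a)]$. The Cauchy-Schwarz inequality gives
$$|G|^2\preceq A|V|.\tag{1}$$
Partition $V$ into classes $V_\nu$ according to the value of $\nu=[\ell(b)+\sigma_1q']$, where $q'$ is the slope of $\ell'$. We bound each class in two ways.

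Within $V_\nu$ there are $\preceq A$ choices for $[\ell(b)]$, then few choices for $q'$, and then at most $\mu$ choices for $\ell'$. The points $[\ell(a)]$ and $[\ell(b)]$ are now known, and they leave few choices for $\ell$. Hence
$$|V_\nu|\preceq A\mu.\tag{2}$$

For $j=1,2$, let $W_j(\nu)$ be the set of values of $([\ell(s_j)],[\ell'(t_j)])$ on $V_\nu$. The identity
$$\frac{b-a}{s-a}\,\ell(s)+\frac{s-b}{s-a}\,\ell'(t)=\ell(b)+\sigma(s,t)q'+\frac{s-b}{s-a}\big(\ell'(a)-\ell(a)\big)$$
and (b) show that each element of $X_{s_j}\times X_{t_j}$ belongs to $W_j(\nu)$ for few $\nu$. Thus $\sum_\nu|W_j(\nu)|\preceq A^2$. By (c), the points $[\ell(s_1)]$ and $[\ell(s_2)]$ leave few choices for $\ell$. Given $\ell$ and $\nu$, there are few choices for $q'$, and so for $\ell'$, since $[\ell'(a)]$ is known. Hence
$$|V_\nu|\preceq|W_1(\nu)|\,|W_2(\nu)|.\tag{3}$$

Take the geometric mean of (2) and (3), sum over $\nu$, and apply the Cauchy-Schwarz inequality. This gives $|V|\preceq(A\mu)^{1/2}A^2$. By (1),
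$$|\Lambda|\preceq A^{7/4}\mu^{1/4}=N^{2n-4-1/8},$$
and the lemma follows when $\delta$ is small enough in terms of $n$. □

A *flag* is a pair $(x,\ell)$ in which $x$ is a point of the line $\ell$. A set of flags is *coherent* for $C(w,r)$ if any two of its flags $(x,\ell)$ and $(x',\ell')$, in either order, satisfy
$$\operatorname{dist}(x+\lambda w,\ell')\ge\lambda r-h\quad\text{for all }\lambda\text{ in }[0,1].\tag{4}$$
We write $xy$ for the line through distinct points $x$ and $y$. Both unit vectors parallel to a line count as its direction.

**Lemma 2:**

(i) If the points of a set of flags coherent for $C(w,r)$ form a set of diameter at most $\|w\|$, they can be covered by $O(N^{n-1})$ balls of radius $h$.

(ii) Given distinct points $x_*,y_*$ and cones $C(w_1,r_1)$, $C(w_2,r_2)$, there is an $\eta>0$ with the following property. Let $\Gamma$ be a set of pairs $(x,y)$ in $B(x_*,\eta)\times B(y_*,\eta)$ whose flags $(x,xy)$ are coherent for the first cone and whose flags $(y,xy)$ are coherent for the second. Then there is a subset $H$ of $S$ of measure $O(N^{-1/2})$ such that the pairs in $\Gamma$ with direction outside $H$ can be covered by $O(N^{2n-2-\delta})$ balls of radius $h$ in $E^{2n}$.

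The constants depend only on $n$, the cones, $x_*$ and $y_*$.

**Proof:** (i) Suppose that the orthogonal projections of $x$ and $x'$ along $w$ are within $h$ of each other. After exchanging the points if necessary, $\|x'-x-\lambda w\|\le h$ for some $\lambda$ in $[0,1]$. Then (4) gives $\lambda r\le2h$, so $\|x-x'\|=O(h)$. The projections fill a bounded subset of a space of dimension $n-1$, and (i) follows.

(ii) Choose orthonormal coordinates in which $x_*=0$ and $y_*$ lies on the last axis, at height $b>0$. Coherence persists when $B(w,r)$ is replaced by a ball inside it. We may therefore assume that the horizontal parts $\bar w_1,\bar w_2$ of $w_1,w_2$ are non-zero. The lines $xy$ have intercepts and slopes $O(\eta)$. Let $\pi_j$ be the orthogonal projection of $E^{n-1}$ along $\bar w_j$, and put
$$\Phi(\ell)=(\pi_1\ell(0),\pi_2\ell(b)).$$

We claim that two of our lines with $\|\Phi(\ell)-\Phi(\ell')\|\le h$ differ by $O(h)$ in intercept and slope. Put $\Delta=\ell'-\ell$ and assume that $\|\Delta(0)\|\ge\|\Delta(b)\|$. The other case is identical, with $y$ and the second cone. After exchanging the lines if necessary,
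$$\|\Delta(0)-\lambda\bar w_1\|\le h,\qquad 0\le\lambda=O(\eta).$$
Let $\ell=xy$, and let $t$ and $\tau$ be the heights of $x$ and $x+\lambda w_1$. Then $\tau=O(\eta)$ and $\tau-t=O(\lambda)$, so that
$$\begin{aligned}\operatorname{dist}(x+\lambda w_1,\ell')&\le\|\Delta(0)-\lambda\bar w_1\|+\|\Delta(\tau)-\Delta(0)\|+\|\ell(\tau)-\ell(t)\|\\&\le h+O(\eta)(\lambda+h).\end{aligned}$$
Fix $\eta$ so small that $\lambda\le1$, that this bound is at most $2h+\lambda r_1/2$, that the same holds for the second cone, and that (i) applies. Then (4) gives $\lambda=O(h)$, which proves the claim.

The range of $\Phi$ has dimension $2n-4$. Rounding intercepts and slopes therefore turns our lines into a set of $O(N^{2n-4})$ grid lines. Call a slope *heavy* if more than $N^{n-5/2}$ of these grid lines have it. There are $O(N^{n-3/2})$ heavy slopes. The directions whose slopes round to them form a set $H$ of measure $O(N^{-1/2})$.

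Let $X$ consist of the grid points within a sufficiently large constant times $h$ of the first points of the pairs in $\Gamma$. By (i), $|X|=O(N^{n-1})$. A pair $(x,y)$ in $\Gamma$ is determined to within $O(h)$ by its grid line and the rounded heights of $x$ and $y$. The rounded height of $x$ is a contact of that grid line.

Grid lines with fewer than $N^{1-\delta}$ contacts thus account for $O(N^{2n-4}N^{1-\delta}N)$ balls. By Lemma 1, the remaining grid lines whose slopes are not heavy number $O(N^{2n-4-\delta})$, and each accounts for $O(N^2)$ balls. □

Now let $Z$ be an $\alpha$-small set with $\alpha<n-1$. Let $U_1(c),U_2(c),\dots$ be finitely or countably many open subsets of $E^n$, each non-decreasing in a real parameter $c$. A line $\ell$ *touches* at one of its points $x$, at level $c$, if either $x$ is in $Z$, or some $U_j(c)$ is disjoint from $\ell$ and contains a cone with vertex $x$.

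A *chain of length $k$* is a list of points $x_0,\dots,x_k$, with consecutive points distinct, such that every line $x_{j-1}x_j$ touches at both $x_{j-1}$ and $x_j$, all at one common level.

**Lemma 3:** There is an integer $k=k(n,\alpha)$ such that the strings of directions of all chains of length $k$, at all levels, form a null subset of $S^k$.

**Proof:** Let $\beta=\min\{\delta,n-1-\alpha\}$, choose an integer $m>2n/\beta$, and put $k=4m-1$. Group the $4m$ points of a chain into $2m$ disjoint consecutive pairs. We use only the fact that the line of each pair touches at the two points of that pair.

Write $Z$ as a countable union of pieces, each covered by $O(N^\alpha)$ balls of radius $h$. Every cone contains one with rational $w$ and $r$. By passing to one of countably many cases, we may fix for each of the $4m$ points the reason for touching: either a piece of $Z$, or an index $j$ and a cone. By the Lindelöf property we may also confine the chains to a small neighborhood of one list of points. In it, consecutive points stay a fixed distance apart, and the restrictions of size in Lemma 2 are met.

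Tile a fixed cube that contains all the cones concerned by $O(N^n)$ cubes of diameter at most $h$. Call two levels equivalent if each of the finitely many sets $U_j$ concerned contains the same small cubes at both levels. These collections of cubes increase with the level, so there are $O(N^n)$ equivalence classes.

Consider the chains whose levels lie in one class, and a position in the chain that touches by means of $U_j$ and $C(w,r)$. The flags at that position are coherent. Indeed, let $(x,\ell)$ and $(x',\ell')$ arise at levels $c$ and $c'$. If (4) failed, a small cube meeting $\ell'$ would lie in $B(x+\lambda w,\lambda r)$. It would then lie in $U_j(c)$, and so in $U_j(c')$, which is disjoint from $\ell'$.

By Lemma 2(i) and the choice of the pieces of $Z$, the values of each of the $2m$ pairs can be covered by $O(N^{2n-2})$ balls of radius $h$. Outside an exceptional set of directions of measure $O(N^{-1/2})$, they can be covered by $O(N^{2n-2-\beta})$ balls. This is Lemma 2(ii) if both points touch by means of cones. Otherwise one point lies in a piece of $Z$, and no exceptional set is needed.

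The strings of directions in which at least $m$ pairs are exceptional lie in a set of measure $O(N^{-m/2})$. The other chains can be covered by $O(N^{4m(n-1)-m\beta})$ balls of radius $h$. Within one ball, each of the $4m-1$ directions is determined up to sign and an error $O(h)$. Their strings therefore lie in a set of measure
$$O\big(N^{4m(n-1)-m\beta}\,N^{-(4m-1)(n-1)}\big)=O(N^{n-1-m\beta}).$$
Summing over the equivalence classes bounds the outer measure by $O(N^{n-m/2}+N^{2n-1-m\beta})$. This tends to 0 as $N$ grows. □

## III. A NON-ADAPTIVE SCHEME WITHOUT AVERAGING

Let Hypothesis 1 hold and let $\{z_i\}$ be generated by Algorithm 1. Denote by $c$ the limit of the non-increasing sequence $\{v(z_i)\}$, and by $K$ the set of cluster points of $\{z_i\}$. Then $K$ is non-empty and compact, and $v=c$ on $K$. For a scalar $a$, let $U(a)$ be the open set of interior points of $T$ at which $v<a$. By Hypothesis 1, $U(a)$ is non-empty whenever $a>v_*$. A *limit line* is the limit of a subsequence of $\{L_i\}$.

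**Lemma 4:** Every limit line is disjoint from $U(c)$.

**Proof:** Suppose that a point $y$ of $U(c)$ lies on a limit line. Along a subsequence there are points $y_i$ in $L_i\cap T$ that converge to $y$. Then $c\le v(z_{i+1})\le v(y_i)+\varepsilon_i$, and the right side converges to $v(y)<c$. □

A finite subset of $S$ is a *$\theta$-net* if every point of $S$ is at distance less than $\theta$ from it. With $k$ as in Lemma 3, a *$\theta$-scan* is a string $(e_1,\dots,e_p)$ made of $k$ consecutive blocks, each of which is a $\theta$-net. A string is *generic* if none of its subsequences of $k$ terms belongs to the null set of Lemma 3. Almost every string is generic. The $\theta$-scans of a given length form an open set, so generic $\theta$-scans exist for every $\theta>0$.

**Lemma 5:** Let $c>v_*$, and let $Z$ and the $U_j(.)$ be as in Lemma 3. Suppose that every limit line touches, at level $c$, at each of its points in $K$. If a generic $\theta$-scan is a cluster point of the strings $(d_i,\dots,d_{i+p-1})$, then there are a point $x$ in $K$ and a $\theta$-net such that the lines through $x$ with directions in the net are disjoint from $U(c)$. Moreover $U(c)$ contains no ball of radius $\theta R$.

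**Proof:** Take a subsequence along which the strings converge to the scan $(e_1,\dots,e_p)$ and $(z_i,\dots,z_{i+p})$ converges to some $(x_0,\dots,x_p)$. The points $x_{j-1}$ and $x_j$ are in $K$ and lie on a limit line with direction $e_j$.

If $x_j\ne x_{j-1}$ held for $k$ indices $j$, the first $k$ such moves would form a chain of length $k$. This is impossible because the scan is generic. Hence one of the $k$ blocks contains no move, and the point $x$ occupied during that block has the stated property by Lemma 4.

Suppose that $B(y,\theta R)$ lies in $U(c)$. Then $0<\|y-x\|\le R$. Choose $e$ in the net at distance less than $\theta$ from $(y-x)/\|y-x\|$. The point $x+\|y-x\|e$ lies in that ball, a contradiction. □

**Theorem 1:** Under Hypotheses 1 and 2, every sequence $\{z_i\}$ generated by Algorithm 1 has one of the following properties.

(i) $\{v(z_i)\}$ converges to $v_*$, and every cluster point is a global minimizer.

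(ii) The critical cluster points of $\{z_i\}$ form a set of dimension at least $n-1$.

In particular, (i) holds if the critical points with $v(z)=a$ have dimension less than $n-1$ for every $a>v_*$.

**Proof:** Suppose that $c>v_*$ and that the set $Z$ of critical points in $K$ is $\alpha$-small for some $\alpha<n-1$. Use this $Z$ and the single family $U(.)$ in Lemma 3. Every point of $K$ outside $Z$ is the vertex of a cone in $T$ on which $v<c$. That cone is open, so it lies in $U(c)$. By Lemma 4, the touching assumption of Lemma 5 holds.

The space $S^p$ has no isolated points. Hypothesis 2 thus makes every element of $S^p$ a cluster point of the strings of directions. Lemma 5 applies for every $\theta>0$, so the non-empty open set $U(c)$ contains no ball. This is absurd. □

Global minimizers are critical, so in both cases at least one cluster point is critical.

**Corollary 1:** Under Hypotheses 1 and 2, every cluster point of $\{z_i\}$ is in $D(P)$ in each of the following cases.

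(i) $T=E^n$, $v(.)$ is differentiable, and its stationary points outside $D(P)$ have dimension less than $n-1$. This holds, for example, if they are countable.

(ii) $T=E^n$, $v(.)$ is locally Lipschitz, and its Clarke stationary points outside $D(P)$ have dimension less than $n-1$.

(iii) $T$ and $v(.)$ are convex.

If in addition $D(P)$ is a single point, $\{z_i\}$ converges to it.

**Proof:** Cases (i) and (ii) are immediate from Theorem 1. In case (iii), a point $z$ outside $D(P)$ and a small ball in $U(v(z))$ span a cone in $T$ on which $v<v(z)$, so $z$ is not critical. The last statement follows because $\{z_i\}$ is bounded. □

An analytic cost may have a whole hypersurface of local minimizers, and Theorem 1 alone does not cover it. The basic algorithm in [9] leaves $z_i$ unchanged unless the cost strictly decreases. That rule, together with exact searches, disposes of such hypersurfaces.

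**Hypothesis 3:** For every scalar $a$, the set $\{z\in T\mid v(z)=a\}$ is a countable union of embedded $C^1$ submanifolds of $E^n$, of any dimensions from 0 to $n$.

Every subanalytic set, and every set definable in an o-minimal structure on the real field, is such a union [2]. Hypothesis 3 therefore holds for real analytic costs on $E^n$, and whenever $T$ and $v(.)$ are semialgebraic or, more generally, definable.

**Theorem 2:** Let Hypotheses 1, 2 and 3 hold. Suppose that Algorithm 1 is run with $\varepsilon_i=0$, and that $z_{i+1}=z_i$ whenever $v(z_{i+1})=v(z_i)$. Then $\{v(z_i)\}$ converges to $v_*$ and every cluster point of $\{z_i\}$ is in $D(P)$.

**Proof:** Suppose that $c>v_*$. If $v(z_i)=c$ for some $i$, the sequence is constant from then on and $K$ is one point, contrary to Theorem 1. Hence $v(z_{i+1})>c$ for all $i$. The searches being exact, every $L_i$ is disjoint from $Y=\{z\in T\mid v(z)=c\}$.

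Decompose $Y$ as in Hypothesis 3. The set $K$ lies in $Y$, and it avoids the pieces of dimension $n$ because no $z_i$ is in $Y$. Let $Z$ be the union of the pieces of dimension at most $n-2$, an $(n-2)$-small set.

Cover the pieces of dimension $n-1$ by countably many Lipschitz graphs contained in $Y$. Each graph may be taken to split an open convex cylinder $Q$ into two open sets $Q^+$ and $Q^-$, above and below it. Every point of the graph is the vertex of a cone in $Q^+$ and of a cone in $Q^-$. The connected set $L_i\cap Q$ avoids the graph, so $L_i$ avoids $Q^+$ or $Q^-$. Since these sets are open, every limit line avoids one of them as well.

Use $Z$ and the constant families $Q^\pm$ in Lemma 3. The touching assumption of Lemma 5 holds, and we reach the same contradiction as in Theorem 1. □

The null set in Lemma 3 serves all levels at once. We may therefore also treat finitely many directions used cyclically, which is the setting of [9].

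**Theorem 3:** Let $T=E^n$, let $v(.)$ be continuous, and let its critical points outside $D(P)$ be $\alpha$-small, with $\alpha<n-1$. Let $0<\theta\le1$. Almost every $\theta$-scan $(e_1,\dots,e_p)$ has the following property. For every $z_1$ whose level set has finite diameter $R$, and on whose level set $v(.)$ has Lipschitz constant $M$, every run of Algorithm 1 with the directions $e_1,\dots,e_p$ in cyclic order satisfies
$$\lim v(z_i)\le v_*+\theta MR.$$
If in addition $v(.)$ is differentiable and has no stationary value in $(v_*,v_*+\theta MR]$, the limit is $v_*$.

**Proof:** Let $Z$ be the set of critical points outside $D(P)$, and use the family $U(.)$. The resulting notion of a generic scan does not depend on the run. Suppose that $c>v_*$. As in Theorem 1, Lemma 5 applies, and $U(c)$ contains no ball of radius $\theta R$. But $U(c)$ contains the ball of radius $(c-v_*)/M$ about a global minimizer. This proves the inequality.

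The point $x$ in Lemma 5 minimizes $v(.)$ along every direction of a $\theta$-net, and such a net spans $E^n$. If $v(.)$ is differentiable, $c=v(x)$ is therefore a stationary value. □

There are $\theta$-scans of length $p=O(\theta^{1-n})$. With $p$ directions the limiting error is thus $O(MRp^{-1/(n-1)})$, where the constant depends only on $n$ and $\alpha$. This order in $p$ cannot be improved. Given any $p$ lines through 0, a comparison of areas on $S$ yields a unit vector $y$ at distance at least $2r$ from all of them, where $r$ is a positive constant times $p^{-1/(n-1)}$. The cost $\min\{\|z\|,\|z-y\|-r\}$ has only the critical points 0 and $y$. For $z_1=0$ we have $M=1$ and $R\le2$, and the algorithm stays at 0 with error $r$.

Finally we show that the second alternative of Theorem 1 cannot be avoided by any choice of directions.

**Theorem 4:** Let $T=E^n$ and
$$v(z)=(\|z\|^2-1)(\|z\|^2-5)^2(\|z\|^2-6)^2.$$
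The stationary points have dimension $n-1$, and $v_*<0$. For every sequence $\{d_i\}$ there is a run of Algorithm 1 with exact searches and $\lim v(z_i)=0$. For every $\{d_i\}$ and all positive tolerances there is also a run with strictly decreasing costs and the same limit.

**Proof:** The stationary set consists of the origin and finitely many spheres, and $v(0)<0$. Put $a_i=5-\eta_i$. For the first assertion take $\eta_i=0$. For the second take $0<\eta_i\le1/2$, with $\eta_{i+1}\le\eta_i/4$ and $9\eta_i^2\le\varepsilon_i$.

We construct $z_{i+1}$ on $L_i$ so that $\|z_{i+1}\|^2$ equals $a_i$ or $a_i+1$, and so that the distance $r_i$ from 0 to $L_i$ always satisfies $1\le r_i^2\le a_i$. Start with $z_1$ orthogonal to $d_1$ and $\|z_1\|^2=2$.

Let $u$ be the point of $L_i$ nearest to 0. Choose $e=\pm d_i$ so that $\langle u,d_{i+1}\rangle\langle e,d_{i+1}\rangle\le0$. For $s\ge0$, let $\rho(s)$ be the distance from 0 to the line through $u+se$ with direction $d_{i+1}$. Since $|\langle u+se,d_{i+1}\rangle|\le\max\{r_i,s\}$, we have
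$$\min\{r_i,s\}\le\rho(s)\le(r_i^2+s^2)^{1/2}.$$
Put $s=(a_i-r_i^2)^{1/2}$ and $s'=(s^2+1)^{1/2}$. If $\rho(s)\ge1$, take $z_{i+1}=u+se$. Otherwise take $z_{i+1}=u+s'e$, for which
$$1\le\rho(s')\le\rho(s)+s'-s\le2.$$
In both cases $1\le r_{i+1}^2\le a_{i+1}$, and the construction continues.

On every $L_i$ we have $v\ge0$, while $\eta_i^2\le v(z_{i+1})\le9\eta_i^2$ and $v(z_1)=144$. Step 2 is thus satisfied, and the costs behave as stated. □

## IV. CONCLUSION

Averaging prevents jamming by making the steps short. A suitable fixed sequence of directions makes this unnecessary, because by Lemma 3 long steps cannot keep following a generic string of directions. To compare the two approaches, consider a continuously differentiable cost on $E^n$ with bounded level sets and countably many stationary points. Averaging as in [9], under a further hypothesis on descent along segments, aims at one of those points. Algorithm 1 with Hypothesis 2 has only global minimizers as cluster points, from every start and for every way of breaking ties.

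The stronger conclusion has costs. Each search must be nearly global along its line. We give no bound on the number of iterations, and the example after Theorem 3 shows that the number of directions must grow like the inverse accuracy to the power $n-1$.

Theorem 4 shows that the threshold $n-1$ is sharp for Algorithm 1, and that Theorem 2 needs both exact searches and the rejection of ties. When both are imposed, we have not determined the largest class of costs for which the conclusion of Theorem 2 holds.
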